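# Abstract Reward Processes under Scarce Exploration: Sharp Thresholds for Consistent Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhari et al. (2024) proved that a finite *abstract reward process* (ARP), fitted with importance weights, evaluates a policy consistently without model class assumptions. Their theorem needs a single behavior policy whose action probabilities are known and bounded away from zero on the relevant actions. We remove these requirements and determine how much exploration such a guarantee needs on general state spaces.

With finitely many actions, our first ARP estimator converges almost surely whenever coverage of the evaluation policy's state–action pairs grows linearly with the number of episodes. The behavior policies may be unknown, deterministic and adaptively chosen. This rate is sharp: at every sublinear rate, no estimator is consistent, even if it knows the policies. For known policies fixed in advance, we then show that infinitely many visits still suffice to reach every accuracy asymptotically, with any prescribed failure probability $\delta>0$. When the evaluation policy has full support, this condition is also necessary.

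## 1 Introduction

*Off-policy evaluation* (OPE) asks for the expected return of an evaluation policy $\pi_e$, given episodes produced by other policies. A basic requirement is *consistency*: the error should vanish as the data grow. Importance sampling [2] meets this requirement when the behavior policy is known and can reproduce the episodes of $\pi_e$. Model-based methods need less knowledge of how the data were collected, but their guarantees usually rest on a correct model class or on smooth dynamics.

Chaudhari et al. [1] joined the two approaches by fitting a finite model, the *abstract reward process* (ARP), to importance-weighted data. Their main theorem says that the return of this model converges almost surely to the right value, for every state abstraction and even with continuous states. It inherits the needs of importance sampling: one behavior policy, known action probabilities, and a lower bound on those probabilities. They name the second of these as a main limitation.

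Logs often come from a succession of policies, none of which explores enough by itself. In a finite Markov decision process (MDP) this is harmless, since it is enough to visit each relevant state–action pair infinitely often [3]. We therefore ask: *How much exploration does consistent OPE need when the states are continuous and nothing is assumed about the dynamics?*

**Idea Summary:** An ARP depends on $\pi_e$ only through the laws of single transitions, so whole episodes need not be reweighted. Our first estimator computes transition weights from a second abstraction, which is refined as the data grow. The danger is that the behavior policies favor atypical states inside its cells. Under linear exploration, these states eventually form a negligible share of the relevant data. Under sublinear exploration they need not, and they can mislead any estimator infinitely often.

Our second estimator keeps an early batch of transitions and uses the other episodes to learn how that batch was distributed. It must learn from simulated samples without knowing how many of them are reliable yet. A tournament that runs from complex candidates down to simple ones makes this possible.

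**Contributions:**

1. **Almost sure consistency without behavior probabilities** (Theorem 4.1). We obtain the conclusion of the main theorem of [1] under strictly weaker hypotheses.
2. **A matching impossibility result** (Theorem 4.2 and Corollary 4.3). With finitely many actions, a coverage rate $\gamma_n$ permits consistent OPE if and only if $\gamma_n$ is not $o(n)$.
3. **A guarantee below this threshold** (Theorem 4.5). Infinitely many visits, however slowly they accumulate, give consistency up to any prescribed failure probability.
4. **The limits of that guarantee** (Theorem 4.6). It cannot be had with finitely many visits, or from logged action probabilities alone.

## 2 Background and Notation

An MDP $M$ has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, an initial law $\eta$, and a horizon $T$. For $0\le t<T$, a kernel $p_t$ draws $(R_t,S_{t+1})$ given the pair $X_t=(S_t,A_t)\in\mathcal X:=\mathcal S\times\mathcal A$. Rewards lie in $[0,1]$ unless stated otherwise. A finished episode stays in an absorbing state $s_\infty$, where all policies take one fixed action and earn nothing, and $S_T=s_\infty$.

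Policies are Markov and may depend on $t$. Partially observed problems are covered by taking the observed history as the state. We call $O_t=(X_t,R_t,S_{t+1})$ a *transition*. Under a policy $\pi$, the laws of $X_t$ and $O_t$ are $d_t^\pi$ and $\tau_t^\pi$, and the expected return is $J(\pi;M)=\mathbb E[\sum_tR_t;\pi]$.

Episode $i$ is generated by a behavior policy $\pi_i$. The sequence $(\pi_i)$ is the *schedule*. It is *fixed* if it is nonrandom, and *adaptive* if $\pi_i$ may depend on earlier episodes. Put
$$\bar d_{n,t}=\frac1n\sum_{i\le n}d_t^{\pi_i}.$$

An *estimator* $\hat J_n$ is a possibly randomized function of the first $n$ episodes and of $\pi_e,\pi_1,\dots,\pi_n$. We call it *$\delta$-consistent* on a given problem if
$$\limsup_{n\to\infty}\Pr\big(|\hat J_n-J(\pi_e;M)|>\epsilon\big)\le\delta\qquad\text{for every }\epsilon>0.$$
The case $\delta=0$ is convergence in probability.

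**Background:**

1. **The result we improve.** Suppose that all episodes come from one policy $\pi_b$, and that for some $\varepsilon>0$ we have $\pi_e(s,a)=0$ whenever $\pi_b(s,a)<\varepsilon$. Theorem 4.1 of [1] says that, for every finite abstraction, the ARP fitted with weights $\prod_{j\le t}\pi_e(S_j,A_j)/\pi_b(S_j,A_j)$ has a return that converges almost surely to $J(\pi_e;M)$.
2. **Contiguity** [4]. Write $\mu_n\triangleleft\lambda_n$ if for every $a>0$ there is $b>0$ such that, for all large $n$, every Borel set $B$ with $\lambda_n(B)\le b$ has $\mu_n(B)\le a$. This relation is transitive. A single measure is read as a constant sequence.

**Notation:** We write $\mu(f)=\int f\,d\mu$, use $\mathrm{TV}$ for total variation distance, and set $0/0=0$. A superscript $i$ refers to episode $i$.

### 2.1 Two Levels of Exploration

**Assumption 2.1 (linear exploration).** For every $t$:

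- (i) $d_t^{\pi_e}\triangleleft\bar d_{n,t}$;
- (ii) $\bar d_{n,t}\triangleleft\nu_t$ for some probability measure $\nu_t$.

Part (i) holds if $\sum_{i\le n}d_t^{\pi_i}\ge cn\,d_t^{\pi_e}$ for some unknown $c>0$ and all large $n$. Part (ii) is automatic if only finitely many behavior policies are used. It is also automatic if $\mathcal A$ is finite, since then $d_t^\pi\le|\mathcal A|^{t+1}d_t^{\rm unif}$ for every $\pi$, where $\rm unif$ is the uniform policy.

With one behavior policy, the assumption reduces to $d_t^{\pi_e}\ll d_t^{\pi_b}$, which is weaker than the hypothesis of [1]. It also covers cases beyond the reach of whole-episode importance sampling. For example, let the states evolve independently of two actions, let $\pi_e$ be uniform, and let the schedule alternate between the two constant policies. The assumption holds, although only two of the $2^T$ action sequences are ever logged.

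We say that a fixed schedule *explores* a policy $\pi$ if, for all $t$ and all Borel $B\subseteq\mathcal X$,
$$d_t^\pi(B)>0\quad\Longrightarrow\quad\sum_{i=1}^\infty d_t^{\pi_i}(B)=\infty.$$
By the Borel–Cantelli lemmas, the right side means that $B$ is almost surely visited infinitely often at step $t$.

**Assumption 2.2 (infinite exploration).** The schedule is fixed, and it explores $\pi_e$ and every $\pi_i$.

If $\mathcal A$ is countable and $\pi_e$ has full support, then $d_t^{\pi_i}\ll d_t^{\pi_e}$ for all $i$. The assumption then says only that the schedule explores $\pi_e$.

## 3 Abstract Reward Processes from Reweighted Transitions

A *state abstraction* is a measurable map $\phi$ from $\mathcal S\setminus\{s_\infty\}$ to a finite set $\mathcal Z$. With $Z_t=\phi(S_t)$, define the expected counts
$$\mathrm N(z)=\sum_t\Pr(Z_t=z;\pi_e),\qquad \mathrm F(z,z')=\sum_t\Pr(Z_t=z,Z_{t+1}=z';\pi_e),$$
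$$\mathrm G(z)=\sum_t\mathbb E[\mathbf 1\{Z_t=z\}R_t;\pi_e].$$
The ARP of [1] starts from the law $\eta_\phi$ of $Z_0$. Its transition matrix is $\mathrm P(z,z')=\mathrm F(z,z')/\mathrm N(z)$ and its rewards are $\mathrm R(z)=\mathrm G(z)/\mathrm N(z)$. Mass missing from a row of $\mathrm P$ represents termination. Its return is $\sum_{m\ge0}\eta_\phi\mathrm P^m\mathrm R$.

Given weights $w_t^i\ge0$, let $\hat{\mathrm N}(z)=\sum_{i,t}w_t^i\mathbf 1\{Z_t^i=z\}$, and define $\hat{\mathrm F}$ and $\hat{\mathrm G}$ in the same way. Let $\hat\eta_\phi$ be the empirical law of $Z_0$. The fitted ARP $\hat{\mathfrak R}_{n,\phi}$ starts from $\hat\eta_\phi$ and has
$$\hat{\mathrm P}(z,z')=\frac{\hat{\mathrm F}(z,z')}{\hat{\mathrm D}(z)},\qquad \hat{\mathrm R}(z)=\frac{\hat{\mathrm G}(z)}{\hat{\mathrm D}(z)},\qquad \hat{\mathrm D}(z)=\max\Big\{\hat{\mathrm N}(z),\ \hat\eta_\phi(z)+\sum_y\hat{\mathrm F}(y,z)\Big\}.\tag{1}$$
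We write $J(\hat{\mathfrak R}_{n,\phi})$ for its return.

**Stability:** The denominator in [1] is $\hat{\mathrm N}$. The maximum in (1) prevents a rarely visited abstract state from trapping the fitted process.

**Lemma 3.1.** *If $(\hat{\mathrm N},\hat{\mathrm F},\hat{\mathrm G},\hat\eta_\phi)\to(\mathrm N,\mathrm F,\mathrm G,\eta_\phi)$, then $J(\hat{\mathfrak R}_{n,\phi})\to J(\pi_e;M)$. Moreover, $\hat{\mathrm P}(z,\cdot)\to\mathrm P(z,\cdot)$ and $\hat{\mathrm R}(z)\to\mathrm R(z)$ whenever $\mathrm N(z)>0$.*

*Proof.* See Appendix B.1.

### 3.1 Estimation from Off-Policy Data: Weights from a Refining Abstraction

Fix nested partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal X$ that generate its Borel sets, with $|\mathcal P_k|\le k$. With $n$ episodes, use the cells of $\mathcal P_{k_n}$, where $k_n=\lfloor n^{1/8}\rfloor$.

For a cell $C$, let $\chi_{t,C}(s)$ be the probability that $\pi_e$, at step $t$ in state $s$, chooses an action $a$ with $(s,a)\in C$. Start from $\hat d_0(C)=\frac1n\sum_i\chi_{0,C}(S_0^i)$ and set
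$$w_t^i=\frac{\hat d_t(C)}{\#\{j\le n:X_t^j\in C\}}\ \ \text{ for }X_t^i\in C,\qquad \hat d_{t+1}(C)=\sum_iw_t^i\,\chi_{t+1,C}(S_{t+1}^i).\tag{2}$$
These are the tabular marginalized weights of [5, 6], applied to cells. They make no use of the behavior policies.

**Lemma 3.2.** *Allow an adaptive schedule. Fix $t$ and a bounded measurable function $f$ of a transition. Almost surely, if Assumption 2.1 holds, then $\sum_iw_t^if(O_t^i)\to\tau_t^{\pi_e}(f)$.*

*Proof.* See Appendix B.2.

## 4 Off-Policy Evaluation with ARPs

**Theorem 4.1.** *Allow an adaptive schedule, let $\phi$ be any state abstraction, and use the weights (2). Almost surely, if Assumption 2.1 holds, then*
$$J(\hat{\mathfrak R}_{n,\phi})\longrightarrow J(\pi_e;M).$$
*If all episodes come from one policy $\pi_b$ with $\pi_e\le\pi_b/\varepsilon$, the rewards need only be integrable under $\pi_b$, provided they are clipped to $[-\log n,\log n]$ before fitting.*

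*Proof.* See Appendix B.2.

The second sentence shows that the setting of [1] is covered in full, including unbounded rewards.

### 4.1 The Threshold: Linear Exploration Cannot Be Relaxed

We say that coverage grows at rate $\gamma_n$ if
$$\sum_{i\le n}d_t^{\pi_i}\ \ge\ \gamma_n\,d_t^{\pi_e}\qquad\text{for all }t\text{ and all large }n.\tag{3}$$
In a finite MDP, any $\gamma_n\to\infty$ permits consistent evaluation. With continuous states, even $\gamma_n=n/\log\log n$ does not.

**Theorem 4.2.** *Let $\gamma_n=o(n)$. For every estimator there are an MDP with $T=2$ and two actions, an evaluation policy, and a fixed schedule of deterministic policies such that Assumption 2.2 and (3) hold, but the estimator does not converge in probability to $J(\pi_e;M)$.*

*With countably many actions and randomized policies, the same is true for $\gamma_n=n/7$. Hence part (ii) of Assumption 2.1 cannot be dropped.*

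**Corollary 4.3.** *Fix positive numbers $\gamma_n$. There is an estimator that is consistent on all finite-action problems satisfying (3) if and only if $\limsup_n\gamma_n/n>0$. This holds both for convergence in probability and for almost sure convergence.*

*Proofs.* See Appendix B.3.

### 4.2 Below the Threshold: Resampling Logged Transitions

Theorem 4.2 excludes $\delta$-consistency only for $\delta=0$. We now show that every $\delta>0$ is attainable. The main step extracts from the log a transition whose law is close to the on-policy law in total variation.

**Lemma 4.4.** *For every $t<T$ and $\epsilon>0$ there is a randomized procedure, not depending on the dynamics, with the following properties.*

- *Given a policy $\pi$ and $n$ episodes, it returns one of $O_t^1,\dots,O_t^n$ or a failure symbol.*
- *It uses $\pi,\pi_1,\dots,\pi_n$ only to draw actions.*
- *If the schedule is fixed and explores $\pi$ and every $\pi_i$, then the law $\mathcal L_n$ of its output satisfies $\limsup_n\mathrm{TV}(\mathcal L_n,\tau_t^\pi)\le\epsilon$.*

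*Proof.* See Appendix B.4.

**Theorem 4.5.** *For every state abstraction $\phi$ and every $\delta>0$, there is a randomized choice of weights in (1) for which $J(\hat{\mathfrak R}_{n,\phi})$ is $\delta$-consistent whenever Assumption 2.2 holds. The weights use the policies only to draw actions.*

*Proof.* See Appendix B.5.

No rate of exploration is assumed, and different regions may be explored at unrelated rates.

### 4.3 What This Guarantee Requires

**Theorem 4.6.**

*(a) Let $\delta<1/2$, and suppose that a fixed schedule does not explore $\pi_e$ in $M$. Then there are two MDPs, differing from $M$ only in their rewards, such that no estimator is $\delta$-consistent on both.*

*(b) Suppose that an estimator sees each behavior policy only through its action probabilities at the states of its own episode. Then it fails to be $1/3$-consistent on some problem with $T=1$ and two actions that satisfies Assumption 2.2.*

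*Proof.* See Appendix B.6.

By (a), Assumption 2.2 is necessary as well as sufficient when $\mathcal A$ is countable and $\pi_e$ has full support. By (b), neither the weights of [1] nor the weights (2) can deliver Theorem 4.5. The estimator must consult each behavior policy at states from other episodes.

## 5 Related Work

The closest work is [1]. Hao et al. [7] study the error of OPE after abstraction, for Markov abstractions and stationary data. Madhow et al. [8] analyze the tabular estimator of [6] under adaptive schedules in finite MDPs. Recent reweighting methods [9, 10] give guarantees relative to a chosen function class.

Kernel methods [11] are consistent for continuous states under smoothness conditions. Giegrich et al. [12] prove consistency of nearest-neighbor resampling with an unknown behavior policy. For a single behavior policy, Theorem 4.1 is close in spirit to the universal consistency of local averaging [13, 14], and our proof borrows the step-function approximation from that theory. Part (ii) of Assumption 2.1 resembles the continuity condition of Hanneke [15]. To our knowledge, the two exploration thresholds for changing policies are new.

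For contextual bandits with adaptive schedules, Zhan et al. [16] assume that the action probabilities in round $i$ are at least of order $i^{-\alpha}$, with $\alpha<1/2$. Waudby-Smith et al. [17] assume that every behavior policy dominates $\pi_e$. Coverage by an average of logging policies appears in [18, 19].

The proof of Theorem 4.5 uses several known devices: pooled importance weights [20], importance resampling [21], density ratios learned by classification [22], selection by pairwise comparison [23], and Lepski's method [24]. The lower bounds adapt three others: structure hidden below the resolution of the sample [25], a construction built in stages against a given estimator [26], and square-summable perturbations of product measures [27].

## 6 Discussion and Conclusion

Consistent evaluation with ARPs needs neither behavior probabilities nor a single exploratory policy. With finitely many actions it needs coverage that grows linearly, and no slower rate will do. If a small failure probability is accepted, the tabular condition of infinitely many visits carries over to general state spaces.

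These results have limits. They are asymptotic and give no convergence rates. The estimator of Theorem 4.5 shows what is statistically possible and is not meant for practical use. That theorem covers only fixed schedules, and for an evaluation policy without full support its assumption is stronger than the necessary condition in Theorem 4.6(a).

## Appendix A: Preliminaries

**Step functions.** The Borel sets of $\mathcal X$ are countably generated, so we may take $\mathcal P_k$ to be the partition induced by the first $\lfloor\log_2k\rfloor$ generators. A *step function* takes rational values in $[0,1]$ and is constant on the cells of some $\mathcal P_k$. There are countably many. By martingale convergence, they approximate every measurable $g:\mathcal X\to[0,1]$ in $L^1(\lambda)$ and $L^2(\lambda)$, for every finite measure $\lambda$.

**Inequalities.** By Hoeffding's inequality, an average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $a$ with probability at most $2e^{-2sa^2}$. The Azuma–Hoeffding inequality gives the same bound for adapted variables centered at their conditional means. We also use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the reverse Fatou inequality $\limsup_n\mathbb EY_n\le\mathbb E\limsup_nY_n$ for $Y_n\in[0,1]$.

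**Kernels.** For a function $f$ of a transition, $p_tf(x)=\int f(x,r,s')\,p_t(dr,ds'\mid x)$. Thus $\tau_t^\pi(f)=d_t^\pi(p_tf)$.

## Appendix B: Proofs of Theoretical Results

### B.1 Stability of the Fitted ARP

*Proof of Lemma 3.1.* We first recall why the true ARP has the right return [1, Theorem 3.1]. Each visit either starts an episode or follows another visit, so $\mathrm N=\eta_\phi+\mathrm N\mathrm P$. Every $z$ with $\mathrm N(z)>0$ lies on a complete abstract episode of positive probability. The entries of $\mathrm P$ along that episode are positive, and its last state has row sum below one. Rows with $\mathrm N(z)=0$ vanish. Hence $\mathrm P^m\to0$, so $\sum_m\eta_\phi\mathrm P^m=\mathrm N$, and the return is $\sum_z\mathrm G(z)=J(\pi_e;M)$.

The identity for $\mathrm N$ also gives $\hat{\mathrm D}\to\mathrm N$, so the entries converge at every $z$ with $\mathrm N(z)>0$.

By (1), $\hat\eta_\phi+\hat{\mathrm D}\hat{\mathrm P}\le\hat{\mathrm D}$. Induction on $k$ gives $\sum_{m<k}\hat\eta_\phi\hat{\mathrm P}^m\le\hat{\mathrm D}$. Therefore
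$$J(\hat{\mathfrak R}_{n,\phi})\le\sum_z\hat{\mathrm G}(z)\longrightarrow J(\pi_e;M).$$

For the lower bound, keep only the paths with fewer than $k$ transitions that stay in $\{\mathrm N>0\}$. All terms are nonnegative, and the retained ones converge to $\sum_{m<k}\eta_\phi\mathrm P^m\mathrm R$. Let $k\to\infty$. ∎

### B.2 Consistency under Linear Exploration

*Proof of Lemma 3.2.* All cells below belong to $\mathcal P_{k_n}$. Define subprobability measures recursively, starting from $\mu_{n,0}=d_0^{\pi_e}$. Put
$$\tilde\mu_{n,t}=\sum_{C:\ \bar d_{n,t}(C)>0}\mu_{n,t}(C)\,\bar d_{n,t}(\cdot\mid C),$$
and obtain $\mu_{n,t+1}$ from $\tilde\mu_{n,t}$ by drawing the next state from $p_t$ and the next action from $\pi_e$.

*Step 1: the population recursion.* Fix a realization on which Assumption 2.1 holds. We show by induction that $\mu_{n,t}(g)$ and $\tilde\mu_{n,t}(g)$ tend to $d_t^{\pi_e}(g)$ for every bounded measurable $g$. This is trivial for $\mu_{n,0}$. Suppose that it holds for $\mu_{n,t}$.

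Then $\mu_{n,t}\triangleleft d_t^{\pi_e}$. Otherwise there would be $a>0$, indices $n_j\to\infty$ and sets $B_j$ with $d_t^{\pi_e}(B_j)\le2^{-j}$ and $\mu_{n_j,t}(B_j)>a$. For large $j_0$, the indicator of $\bigcup_{j\ge j_0}B_j$ would then contradict the induction hypothesis. By transitivity, $\mu_{n,t}\triangleleft\bar d_{n,t}$.

Let $H_{n,L}$ be the union of the cells with $\mu_{n,t}(C)>L\bar d_{n,t}(C)$. Since $\bar d_{n,t}(H_{n,L})\le1/L$, we have
$$\omega(L):=\limsup_n\mu_{n,t}(H_{n,L})\longrightarrow0\quad\text{as }L\to\infty.\tag{4}$$
Let $g:\mathcal X\to[0,1]$ be measurable and let $h$ be a step function. For large $n$, $h$ is constant on cells, so
$$|\tilde\mu_{n,t}(h)-\mu_{n,t}(h)|\le\mu_{n,t}(H_{n,L}),\qquad \tilde\mu_{n,t}(|g-h|)\le\mu_{n,t}(H_{n,L})+L\,\bar d_{n,t}(|g-h|).$$
It follows that
$$\limsup_n|\tilde\mu_{n,t}(g)-d_t^{\pi_e}(g)|\le2\omega(L)+L\limsup_n\bar d_{n,t}(|g-h|)+d_t^{\pi_e}(|g-h|).$$
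Let $h\to g$ in $L^1(\nu_t+d_t^{\pi_e})$. The last term vanishes. So does the middle one, by part (ii) of the assumption and the bound $\bar d_{n,t}(|g-h|)\le a+\bar d_{n,t}\{|g-h|>a\}$, valid for every $a>0$. Now let $L\to\infty$. This proves the claim for $\tilde\mu_{n,t}$, and applying a fixed kernel gives it for $\mu_{n,t+1}$.

*Step 2: sampling error.* Put $e_{n,t}=\sum_C|\hat d_t(C)-\mu_{n,t}(C)|$. For each $n$, let $(f_j)$ be a nonrandom family of at most $k_n$ nonnegative functions of a transition, with $\sum_jf_j\le1$. Define
$$a_{Cj}=\frac1n\sum_i\mathbf 1_C(X_t^i)f_j(O_t^i),\qquad b_{Cj}=\bar d_{n,t}(\mathbf 1_C\,p_tf_j),$$
and let $a_C,b_C$ be the same quantities with $f_j$ replaced by $1$.

Each $b$ is the average of the conditional means of the summands of the corresponding $a$, given the past and the current policy. There are at most $2n^{1/4}$ such pairs. By Azuma–Hoeffding and Borel–Cantelli, almost surely all the differences are at most $n^{-1/3}$ in absolute value for large $n$. The sum $\xi_n$ of their absolute values is therefore $O(n^{-1/12})$. The same argument gives $e_{n,0}=O(n^{-1/12})$.

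For every cell, including an empty one,
$$b_C\sum_j\Big|\frac{a_{Cj}}{a_C}-\frac{b_{Cj}}{b_C}\Big|\le|a_C-b_C|+\sum_j|a_{Cj}-b_{Cj}|.$$
Also $\sum_iw_t^if_j(O_t^i)=\sum_C\hat d_t(C)a_{Cj}/a_C$ and $\tilde\mu_{n,t}(p_tf_j)=\sum_C\mu_{n,t}(C)b_{Cj}/b_C$. Treating the cells inside and outside $H_{n,L}$ separately gives
$$\sum_j\Big|\sum_iw_t^if_j(O_t^i)-\tilde\mu_{n,t}(p_tf_j)\Big|\le e_{n,t}+2\mu_{n,t}(H_{n,L})+L\xi_n.\tag{5}$$
By (4), the left side tends to zero if $e_{n,t}$ does. For the family $\{\chi_{t+1,C}(s')\}_C$, the left side is $e_{n,t+1}$. Thus $e_{n,t}\to0$ for every $t$.

Finally, apply (5) to a single function $f$ with values in $[0,1]$ and use Step 1. Bounded $f$ follow by linearity. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.2 to the finitely many functions that define $\hat{\mathrm N},\hat{\mathrm F},\hat{\mathrm G}$. The strong law gives $\hat\eta_\phi\to\eta_\phi$, and Lemma 3.1 gives the first claim.

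Now suppose that there is one behavior policy, with $\pi_e\le\pi_b/\varepsilon$. By induction, $\mu_{n,t}$ and $\tilde\mu_{n,t}$ are at most $\varepsilon^{-t-1}d_t^{\pi_b}$. For $L=\varepsilon^{-T}$ the sets $H_{n,L}$ are empty, so the right side of (5) is almost surely $O(n^{-1/12})$ at every step.

Let $u=\mathbf 1\{\phi(s)=z\}\max(r,0)$. Applying (5) to $\min(u,\log n)/\log n$ shows that the weighted sum of $\min(u,\log n)$ is within $o(1)$ of $\tilde\mu_{n,t}(p_t\min(u,\log n))$. Replacing $\log n$ in the latter by a constant $c\le\log n$ changes it by at most $L\,\tau_t^{\pi_b}((u-c)^+)$. Let $n\to\infty$, using Step 1, and then let $c\to\infty$. The weighted sum tends to $\tau_t^{\pi_e}(u)$.

The negative part of the reward is handled in the same way. The proof of Lemma 3.1 applies to any nonnegative integrable rewards, and the fitted return is linear in $\hat{\mathrm G}$. Subtracting the two parts gives the claim. ∎

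### B.3 Impossibility under Sublinear Exploration

*Proof of Theorem 4.2.* We may increase $\gamma_n$ and so assume that $\gamma_n\to\infty$.

*The MDP.* The initial state is $c_j$ with probability $2^{-j-1}$, for $j\ge0$. The actions are *stop* and *go*. Stopping ends the episode with no reward. Going at $c_j$ pays nothing and leads to a point of $[0,1]$ with law $\lambda_j$. Going at $x\in[0,1]$ pays a Bernoulli reward with mean $r(x)$ and ends the episode. The evaluation policy goes exactly on $\{c_0\}\cup[0,1]$.

We will choose disjoint finite sets $E_1,E_2,\dots\subset[0,1]$. Let $U$ be the uniform law on $[0,1]$. The MDP $M$ has
$$\lambda_0=U,\qquad\lambda_j=\tfrac12U+\tfrac12\mathrm{Unif}(E_j)\quad(j\ge1),$$
with $r=3/4$ on $\bigcup_jE_j$ and $r=1/4$ elsewhere. Thus $J(\pi_e;M)=1/8$.

*The schedule.* We will also choose multiples of three, $0=n_0<n_1<\cdots$. Phase $j$ consists of the episodes in $(n_{j-1},n_j]$. It cycles through three policies:

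- (A) always stop;
- (B) go exactly on $\{c_0,\dots,c_{j-1}\}\cup E_1\cup\dots\cup E_{j-1}$;
- (C) go exactly on $\{c_j\}\cup[0,1]$.

Policies (A) and (B) together cover $d_0^{\pi_e}$, and (A) covers the absorbing state at step 1. The rest of $d_1^{\pi_e}$ is $\frac12U\otimes\delta_{go}$, and policy (C) of phase $l$ supplies at least $2^{-l-1}$ times this measure. So, up to the end of phase $j$,
$$\sum_{i\le n}d_t^{\pi_i}\ge2^{-j-1}\lfloor n/3\rfloor\,d_t^{\pi_e}.\tag{6}$$

*A comparison problem.* Suppose that $E_l$ and $n_l$ have been chosen for $l<j$. Define an MDP $M_j$ by keeping $\lambda_l$ for $l<j$ and setting $\lambda_l=U$ for $l\ge j$. Its mean reward is $3/4$ on $\bigcup_{l<j}E_l$ and $1/2$ elsewhere, so $J(\pi_e;M_j)=1/4$. Run the first $j-1$ phases on $M_j$ and then continue phase $j$ forever. Call the law of these data $P_j$.

Here (6) holds for all $n$, which gives (3). Assumption 2.2 also holds, because each set charged by $\pi_e$ or by an earlier policy is charged by one of the three policies that repeat forever. If the estimator is inconsistent on this problem, we are done. Otherwise $P_j(\hat J_n\le3/16)\to0$.

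*Choosing $n_j$.* Let $Q_j$ be the law under which the first $n_{j-1}$ episodes come from $M$ and the later ones from $M_j$. It does not depend on the sets still to be chosen. These are $U$-null, and no policy of an earlier phase goes at $c_l$ for $l\ge j$.

In the first $n_{j-1}$ episodes, the two MDPs differ only in a reward mean of $1/4$ against $1/2$. Hence $Q_j\le(3/2)^{n_{j-1}}P_j$. We can therefore choose $n_j$ so large that
$$Q_j(\hat J_{n_j}\le3/16)<1/4\qquad\text{and}\qquad2^{-j-2}\lfloor n/3\rfloor\ge\gamma_n\ \text{ for all }n>n_j.$$

*Choosing $E_j$.* Draw $E_j$ as $4n_j^2$ independent uniform points. The first $n_j$ policies do not depend on this draw. In phase $j$, episodes of types (A) and (B) have the same law under $M$ and $M_j$.

Until some point of $E_j$ is selected twice, an episode of $M$ that goes at $c_j$ sees a fresh uniform point. Its reward is independent of that point, with mean $\frac12\cdot\frac14+\frac12\cdot\frac34=\frac12$, exactly as in $M_j$. A repeated selection has probability at most $1/8$.

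Averaged over $E_j$, the law of the first $n_j$ episodes is thus within $1/8$ of $Q_j$ in total variation. So some realization of $E_j$, with distinct points not used before, satisfies
$$\Pr\nolimits_M(\hat J_{n_j}>3/16)>1/2.$$
Fix it. Later choices do not affect this probability.

If the construction continues for all $j$, the estimator does not converge in probability to $1/8$ on $M$. Condition (3) follows from (6) and the choice of $n_j$. Since $\gamma_n\to\infty$, every set charged by $U\otimes\delta_{go}$ has infinite total mass at step 1. Every other part of the state–action law of $\pi_e$ or of a behavior policy is covered by (A) or (B) in all later phases, with a weight that does not decay. So Assumption 2.2 holds.

*Countably many actions.* Make the $c_l$ actions at a single initial state, where action $c_l$ leads to $\lambda_l$. Let $\pi_e$ choose $c_0$ and let (C) choose $c_j$. Let (B) choose $c_l$ with probability $2^{-l-1}$ for $l<j$, and stop otherwise. The factor in (6) becomes $\frac12\lfloor n/3\rfloor$, which exceeds $n/7$ for large $n$, so the second requirement on $n_j$ can be omitted. The two returns and the threshold $3/16$ double, and the rest of the proof is unchanged. ∎

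*Proof of Corollary 4.3.* Theorem 4.2 gives necessity. Conversely, suppose that $\gamma_n\ge cn$ along an infinite set of sample sizes. Assumption 2.1 holds along this set, and the proof of Theorem 4.1 applies unchanged to limits along it. At each time, report the estimate from the most recent sample size in the set. ∎

### B.4 Resampling Logged Transitions

We need three properties. The first supplies independent copies of the data. Give each episode an independent label, equal to $k\ge1$ with probability $2^{-k}$. The episodes with label $k$ form *stream* $k$.

**Property B.1.** *If a fixed schedule explores $\pi$, then almost surely the schedule of every stream explores $\pi$.*

*Proof.* Fix $t$. Let $f$ and $f_i$ be densities of $d_t^\pi$ and $d_t^{\pi_i}$ with respect to a common probability measure. Exploration at step $t$ is equivalent to
$$\sum_if_i(x)=\infty\quad\text{for }d_t^\pi\text{-almost every }x.\tag{7}$$
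Indeed, (7) implies exploration by integration. For the converse, the set $\{\sum_if_i\le c\}$ has total behavior mass at most $c$, so it must be $d_t^\pi$-null.

Fix $x$ at which the series diverges, and let $I_k$ be the index set of stream $k$. Then
$$\mathbb E\exp\Big(-\sum_{i\in I_k}f_i(x)\Big)=\prod_i\big(1-2^{-k}(1-e^{-f_i(x)})\big)=0.$$
So the subseries diverges almost surely. Fubini's theorem gives (7) for the stream, and there are only countably many pairs $(k,t)$. ∎

Given the labels, the streams are independent. A procedure *run on a stream* sees that stream's members among the first $n$ episodes and uses fresh randomness. We argue conditionally on the labels. Our asymptotic bounds then hold unconditionally, by reverse Fatou and the convexity of $\mathrm{TV}$.

The next property learns a regression function from inputs that each become reliable at an unknown time.

**Property B.2 (tournament).** *For $a,b\in(0,1)$ there is a sequence of rules $\hat g^{(n)}$, each mapping finitely many inputs in $\mathcal X\times\{0,1\}$ to a step function, with the following guarantee. Let $(X,Y)$ have any law $Q$, and put $g(x)=\mathbb E[Y\mid X=x]$. Suppose that for each $n$ the inputs $U_1^{(n)},U_2^{(n)},\dots$ are independent, and that*
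$$\limsup_n\mathrm{TV}\big(\mathrm{Law}(U_j^{(n)}),Q\big)\le b\,2^{-j-1}\quad\text{for every }j.$$
*Then $\limsup_n\Pr\big(Q(|\hat g^{(n)}-g|)>a\big)\le b$.*

*Proof.* List the step functions as $h_1,h_2,\dots$, and put $a_\ell=a^22^{-\ell-2}$. Divide the inputs into consecutive blocks, where block $\ell$ has a size $s_\ell$ with $4e^{-2s_\ell a_\ell^2}\le b\,2^{-\ell-1}$.

Set $v_{n+1}=h_{n+1}$. For $\ell=n,n-1,\dots,1$, let $v_\ell$ be whichever of $h_\ell$ and $v_{\ell+1}$ has the smaller average squared loss on block $\ell$, preferring $h_\ell$ in a tie. Output $v_1$.

The excess expected loss of $h$ over $g$ is $\mathcal E(h)=Q((h-g)^2)$. Fix $\ell^*$ with $\mathcal E(h_{\ell^*})\le a^2/2$, and let $n\ge\ell^*$. Replace the finitely many inputs in blocks $1,\dots,\ell^*$ by exact independent draws from $Q$. This changes probabilities by at most $b/2+o(1)$.

For $\ell\le\ell^*$, the function $v_{\ell+1}$ depends only on later blocks. It is therefore independent of block $\ell$, whatever the laws of those later blocks. By Hoeffding's inequality, both average losses are within $a_\ell$ of their means, except with probability $b\,2^{-\ell-1}$. In that case
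$$\mathcal E(v_\ell)\le\min\{\mathcal E(h_\ell),\mathcal E(v_{\ell+1})\}+2a_\ell.$$
With probability at least $1-b/2$ this holds for all $\ell\le\ell^*$, and then $\mathcal E(v_1)\le a^2/2+\sum_\ell2a_\ell\le a^2$. Cauchy–Schwarz finishes the proof. ∎

For the third property, fix $t$ and policies $\pi,\pi'_1,\dots,\pi'_m$. Put
$$d=d_t^\pi,\qquad q_m=\sum_{j\le m}d_t^{\pi'_j}.$$
Let $g_m$, with values in $[0,1]$, be the density of $d$ with respect to $d+q_m$. Put $\Delta_m=d(g_m)$.

**Property B.3 (resampling).** *Let $O'_j\sim\tau_t^{\pi'_j}$, for $j\le m$, be independent, with state–action pairs $X'_j$. Let $h$ be a step function with $q_m(|h-g_m|)\le a$, and put $V=\sum_jh(X'_j)$. Return $O'_j$ with probability $h(X'_j)/\max(1,V)$, and fail with the remaining probability. The law of the output is within $\Delta_m+\sqrt{\Delta_m}+2a$ of $\tau_t^\pi$ in total variation.*

*Proof.* As measures, $g_mq_m=(1-g_m)d$. So $V^*=\sum_jg_m(X'_j)$ has mean $1-\Delta_m$ and variance at most $q_m(g_m^2)\le\Delta_m$. Since $\mathbb E|V-V^*|\le a$, we get $\mathbb E(V-1)^+\le a+\sqrt{\Delta_m}$.

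For any Borel set $E$ of transitions,
$$\Pr(\text{output}\in E)\ge\mathbb E\sum_jh(X'_j)\mathbf 1_E(O'_j)-\mathbb E(V-1)^+.$$
The first term on the right is at least $d((1-g_m)\,p_t\mathbf 1_E)-a\ge\tau_t^\pi(E)-\Delta_m-a$. Take the supremum of $\tau_t^\pi(E)-\Pr(\text{output}\in E)$ over $E$. ∎

*Proof of Lemma 4.4.* We use induction on $t$.

*Step 1: sampling pairs.* For any explored policy $\pi'$, we can sample from $d_t^{\pi'}$ with any prescribed asymptotic error in total variation. For $t=0$, take the first logged initial state. For $t>0$, run the procedure for step $t-1$ with input $\pi'$ and take the next state of its output. In both cases, draw an action from $\pi'$. If there is no episode yet, or the procedure fails, return a fixed pair.

By Property B.1, this pair sampler works on every stream, for each $\pi'\in\{\pi,\pi_1,\pi_2,\dots\}$.

*Step 2: learning weights.* Choose $a\in(0,1)$ with $9a+\sqrt{5a}\le\epsilon$. Set one stream aside as the *pool*, and let $\pi'_1,\pi'_2,\dots$ be its policies. Define $g_m$ and $\Delta_m$ as above. By (7) for the pool, $g_m\to0$ almost everywhere under $d$, so $\Delta_m\to0$.

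Let $Q_m$ be the following law of $(X,Y)$. Pick one of the $m+1$ positions in the list $\pi,\pi'_1,\dots,\pi'_m$ uniformly, and draw $X$ from the step-$t$ law of that policy. Let $Y=1$ exactly when the first position was picked. Then $X$ has law $(d+q_m)/(m+1)$, and the regression function is $g_m$.

By Step 1 we can sample from $Q_m$ with any prescribed asymptotic error. We give each such draw its own stream, distinct from the pool. For every $m$ up to the current size of the pool, compute two quantities.

- Apply Property B.2 with accuracy $a/(m+1)$ and failure probability $a2^{-m}$. This gives $\hat g_m$ with $(d+q_m)(|\hat g_m-g_m|)\le a$, except with probability $a2^{-m}+o(1)$.
- Let $\hat\Delta_m$ be the average of $\hat g_m$ over further approximate draws from $d$. Choose their number by Hoeffding's inequality, and then their accuracy, so that $|\hat\Delta_m-d(\hat g_m)|\le a$ except with probability $a2^{-m}+o(1)$.

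When both bounds hold, $|\hat\Delta_m-\Delta_m|\le2a$.

*Step 3: choosing the batch.* Let $\hat m$ be the least $m$ with $\hat\Delta_m\le3a$, and fail if there is none. Apply the rule of Property B.3, with $h=\hat g_{\hat m}$, to the step-$t$ transitions of the first $\hat m$ pool episodes.

To bound the error, fix $m^*$ with $\Delta_{m^*}\le a$. The pool eventually has at least $m^*$ members. Both bounds of Step 2 hold for all $m\le m^*$, except with probability $2a+o(1)$. On that event $\hat m\le m^*$ and $\Delta_{\hat m}\le5a$.

This event and the pair $(\hat m,\hat g_{\hat m})$ are independent of the pool's episodes, so Property B.3 applies conditionally on them. The limit superior of the total variation error is at most $2a+(5a+\sqrt{5a}+2a)\le\epsilon$. ∎

### B.5 Off-Policy Evaluation under Infinite Exploration

*Proof of Theorem 4.5.* Let $\theta=(\mathrm N,\mathrm F,\mathrm G)$, with the maximum norm. For $k\ge1$, choose $m_k$ such that $m_k$ independent draws from each $\tau_t^{\pi_e}$ estimate $\theta$ within $2^{-k}$, except with probability $\delta2^{-k-1}$. By Hoeffding's inequality, $m_k$ need depend only on $k,\delta,T$ and $|\mathcal Z|$.

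Make these draws with Lemma 4.4, each on its own stream and with tolerance $\delta2^{-k-1}/(Tm_k)$. Give each returned transition weight $1/m_k$, and give all other transitions weight zero. The resulting counts $\theta_{n,k}$ satisfy
$$\limsup_n\Pr\big(\|\theta_{n,k}-\theta\|>2^{-k}\big)\le\delta2^{-k}.$$
Let $\hat k$ be the largest $k\le n$ such that $\|\theta_{n,k}-\theta_{n,j}\|\le2^{1-j}$ for all $j\le k$. Use the weights of level $\hat k$.

Fix $K$ and let $n\ge K$. Suppose that $\|\theta_{n,k}-\theta\|\le2^{-k}$ for all $k\le K$. Then $K$ passes the test, so $\hat k\ge K$ and $\|\theta_{n,\hat k}-\theta\|\le3\cdot2^{-K}$. Hence
$$\limsup_n\Pr\big(\|\theta_{n,\hat k}-\theta\|>3\cdot2^{-K}\big)\le\delta\qquad\text{for every }K.$$
Also $\hat\eta_\phi\to\eta_\phi$ almost surely. By Lemma 3.1, the fitted return is continuous at $(\theta,\eta_\phi)$, where it equals $J(\pi_e;M)$. This gives $\delta$-consistency. ∎

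### B.6 Necessary Conditions

*Proof of Theorem 4.6(a).* Take the first step $t$ at which exploration fails, and a set $B$ with $d_t^{\pi_e}(B)>0$ and $c:=\sum_id_t^{\pi_i}(B)<\infty$.

We may remove the absorbing pair from $B$, because it has infinite total behavior mass whenever $\pi_e$ charges it. For $t=0$ this is immediate. For $t>0$, apply exploration at step $t-1$ to a set, charged by $\pi_e$, on which the probability of moving to $s_\infty$ is bounded below.

Define $M_\pm$ by making the step-$t$ reward on $B$ an independent Bernoulli variable with mean $\frac12\pm u$. The state–action laws do not change, and the two returns differ by $2u\,d_t^{\pi_e}(B)$. For every $n$, the KL divergence between the two data laws is at most $c$ times the divergence between these Bernoulli laws.

For small $u>0$, the total variation distance between the data laws is therefore bounded by a constant below $1-2\delta$. An estimator that is $\delta$-consistent on both MDPs would force the limit inferior of this distance to be at least $1-2\delta$. ∎

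*Proof of Theorem 4.6(b).* Let the initial state be uniform on $\prod_{k\ge1}\{1,\dots,10^k\}$. Draw a parameter $\vartheta$ from the same law, and put $B_k=\{s:s_k=\vartheta_k\}$. For $b\in\{0,1\}$, define an MDP in which action 0 pays nothing, while action 1 pays a fair coin on $\bigcup_kB_k$ and pays $b$ elsewhere. Let $\pi_e$ always take action 1. Its return is within $1/18$ of $b$.

Draw the schedule in advance, in stages. Stage $k$ has $10^k$ episodes.

- With probability $a_k=1/(20k)$ the stage is *informative*. One uniformly chosen episode uses $\pi_e$, and the others always take action 0.
- Otherwise, each episode independently uses one of two policies with equal probability: always take action 0, or take action 1 exactly on $B_k$.

Since $\sum_ka_k=\infty$, both constant policies almost surely occur infinitely often. So almost every draw is a fixed schedule satisfying Assumption 2.2. All policies are deterministic, so the logged probabilities add nothing to the episodes.

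We compare the data laws for $b=0$ and $b=1$, averaged over $\vartheta$ and the schedule. First, in each informative stage $k$, generate the reward using $\bigcup_{j<k}B_j$ in place of $\bigcup_jB_j$. This changes each law by at most $\sum_ka_k\sum_{j\ge k}10^{-j}<0.007$ in total variation. It also makes the data before stage $k$ independent of $\vartheta_k$.

Given those data and $\vartheta_1,\dots,\vartheta_{k-1}$, stage $k$ now has law $(1-a_k)\Gamma_k+a_k\Lambda_k$. Here $\Lambda_k$ is the law of an informative stage. The law $\Gamma_k$ is that of the other kind of stage, averaged over $\vartheta_k$, and it depends on neither $b$ nor the past.

Given the states of the stage, consider the event that only episode $i$ takes action 1. It has probability $10^{-k}$ under $\Lambda_k$. Under $\Gamma_k$ it has probability $10^{-k}2^{-\kappa_i}$, where $\kappa_i$ counts the states in the stage that share the $k$th coordinate of state $i$, including state $i$ itself. The reward contributes a likelihood ratio of at most 2. Hence
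$$\chi^2(\Lambda_k\|\Gamma_k)\le\int\frac{d\Lambda_k}{d\Gamma_k}\,d\Lambda_k\le4\,(1+10^{-k})^{10^k-1}\le4e.$$
The conditional KL divergence of stage $k$ from $\Gamma_k$ is thus at most $4e\,a_k^2$. By convexity, the same bound holds given the past data alone. The chain rule bounds the divergence of the modified data law from $\bigotimes_k\Gamma_k$ by $4e\sum_ka_k^2<0.045$. The corresponding total variation distance is at most $0.15$.

The averaged laws for $b=0$ and $b=1$ are therefore within $2(0.15+0.007)<1/3$ of each other. Suppose that the estimator were $1/3$-consistent on every problem that satisfies Assumption 2.2. By reverse Fatou, the test $\mathbf 1\{\hat J_n>1/2\}$ would have asymptotic error at most $1/3$ under each averaged law. Their distance would then be at least $1/3$, a contradiction. ∎
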